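# MINIMAX DRIFT ESTIMATION FOR A CONTINUOUSLY OBSERVED MULTIDIMENSIONAL DIFFUSION: THE ELLIPTICITY RATIO CHANGES THE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a diffusion in $\mathbb R^d$, $d\ge2$, observed on $[0,t]$. Its drift is bounded on a ball and satisfies a weak inward condition outside it. Its diffusion matrix $a$ is locally Lipschitz, but the only quantitative assumptions on it are $a\ge\sigma_0^2I$ and $\operatorname{tr}a\le\kappa\sigma_0^2$, with $\kappa>d$. We study estimation of the drift on a cube, with all rates given up to factors $t^{o(1)}$. For $\alpha$-Hölder drifts and squared $L^q$ loss we determine the minimax risk for each $a$, and attain it with one estimator that knows neither $a$ nor $\alpha$. In every dimension we find the exact range of $\kappa$ in which the regression rate $t^{-2\alpha/(2\alpha+d)}$ holds uniformly in $a$. Outside this range we compute the uniform rate when $d=2$ or $q=\infty$, and bound it otherwise. For $q=\infty$ it is $t^{-2\alpha/(2\alpha+\kappa)}$, so that $\kappa$ replaces the dimension. When $\kappa\ge2(d-1)$ we also determine the uniform rate in empirical norm over balls of $B^\alpha_{2,\infty}$.

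**Mathematics Subject Classification.** 62M05, 62G05, 62C20, 60J60, 35J15.

**Keywords and phrases.** Diffusion process, adaptive estimation, minimax rate, Green measure, uniform ellipticity.

## 1. Introduction

Consider the solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,$$
in $\mathbb R^d$. One path is observed up to time $t$, and the drift $b$ is to be recovered on a fixed cube.

For $d=1$, Löcherbach, Loukianova and Loukianov [16] showed that very little needs to be known about the dynamics. They assume a local bound on $b$, a weak inward drift at infinity, and bounds $\sigma_0^2\le\sigma^2\le\sigma_1^2$. They obtain the regression rate, and no modulus of continuity of $\sigma$ enters their leading constants. The reason is that the scale function and the local time bound the occupation density from both sides.

For $d\ge2$, regression rates have been obtained in several settings, for instance by Dalalyan and Reiß [8], Schmisser [21], Strauch [23], and Nickl and Ray [19]. These works rely on a constant or regular diffusion matrix, or on bounds for the invariant density. This leaves a basic question. Do hypotheses of the type used in [16] suffice in higher dimension, and if not, what rate do they give?

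We show that the answer depends on the ellipticity ratio $\kappa$. For $d\ge2$ the noise can by itself keep the process away from some regions and hold it in others. Both effects can cost a power of $t$, whatever the estimator and even if $\sigma$ is known. Under Assumptions 2.1 and 2.2 below, and up to factors $t^{o(1)}$, we prove three results.

1. For Hölder drifts and $L^q$ loss, the minimax risk at a given $\sigma$ is an explicit functional of the Green measure of the driftless equation. One estimator attains it for all $\sigma$ (Theorem 2.3).
2. Uniformly in $\sigma$, the regression rate holds if and only if $\kappa$ does not exceed an explicit threshold. Beyond the threshold we find the rate when $d=2$ or $q=\infty$. For $d\ge3$ and $q<\infty$ we obtain only upper and lower bounds there (Theorem 2.4).
3. For the empirical loss and the Besov classes used in [16], there is a second transition, at low smoothness. We find the rate in every dimension when $\kappa\ge2(d-1)$, which is no restriction in the plane (Theorem 2.5).

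To our knowledge, minimax exponents for the drift that depend on the ellipticity ratio have not been obtained before.

Several tools come from earlier work. Our bandwidth rule is the version of Lepskii's method due to Goldenshluger and Nemirovski [14]; see Spokoiny [22] for scalar diffusions. Local rates for degenerate regression designs appear in Gaïffas [12] and in Schmidt-Hieber and Zamolodtchikov [20].

Polynomial bounds on Green measures go back to Fabes and Stroock [11] and Evans [10]. The best exponent in the lower bound is tied to the Hessian integrability problem of Armstrong, Silvestre and Smart [1] and Mooney [17]. Nascimento and Teixeira [18] solved that problem in the plane and in a three-dimensional range. We prove the version we need in the Appendix, and claim no priority for that lemma. The best exponent in the upper bound is given by Pucci's conjecture. It was proved in the plane by Astala, Iwaniec and Martin [2], and in general by Chen, Trudinger and Wang [6] and by Hung and Wu [15]. We use it only for the upper bound in Theorem 2.5.

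Section 2 contains the assumptions, the estimator and the theorems. Section 3 studies occupation times and Green measures. The theorems are proved in Section 4, and the Appendix proves Lemma 3.4.

## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

Let $d\ge2$, $K=[0,1)^d$ and $X_0=x\in K$. Write $a=\sigma\sigma^*$, let $\mathcal L=\frac12\operatorname{tr}(aD^2)+b\cdot\nabla$, and let $B_r=B(0,r)$ be the open ball. Fix $R\ge2\sqrt d$ and positive constants $\sigma_0,\sigma_1,b_0,\gamma$ such that
$$\kappa:=\sigma_1^2/\sigma_0^2>d,\qquad 2\gamma>\sigma_1^2 .$$

**Assumption 2.1.** The $d\times d$ matrix $\sigma$ is locally Lipschitz, and $a$ takes its values in the convex set
$$\mathcal A=\{A=A^*:\ A\ge\sigma_0^2I,\ \operatorname{tr}A\le\sigma_1^2\}.$$

**Assumption 2.2.** The drift is measurable and locally bounded. Moreover, $|b|\le b_0$ on $B_{4R}$, and $y\cdot b(y)\le-\gamma$ for $|y|\ge4R$.

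The last condition is of the type studied by Veretennikov [25]. It does not imply exponential mixing. By Girsanov's theorem and the Lyapunov function $|y|^2$, the equation has a non-exploding weak solution, which is unique in law and strong Markov.

Constants $c,C,t_0$ may depend on $d,R,\sigma_0,\sigma_1,b_0,\gamma$, on the smoothness class and the loss, and on fixed auxiliary parameters such as $k$ and $\eta$. *They never depend otherwise on $\sigma$ or $b$.* In particular, they do not depend on any Lipschitz constant of $\sigma$.

For $E\subset K$ put
$$T(E)=\int_0^t1_E(X_s)\,ds,\qquad \|g\|_t^2=\frac1t\int_0^t(|g|^21_K)(X_s)\,ds .$$
We write $|E|$ for Lebesgue measure and $\|\cdot\|_{L^q}$ for the norm of $L^q(K,dy)$.

### 2.2. Construction of the estimator

For $g:K\to\mathbb R^d$, extended by zero, the least squares contrast is
$$\gamma_t(g)=\|g\|_t^2-\frac2t\int_0^tg(X_s)\cdot dX_s .$$
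Fix an integer $k\ge0$, and set $J=\lceil(\log t)^2\rceil$ and $\ell=(\log t)^3$. For $r\in\{1,\frac12,\frac14,\dots\}$, let $Q_r(y)$ be the half-open dyadic cube of side $r$ containing $y\in K$.

For a dyadic cube $Q$, let $\varphi_Q$ be the vector of monomials of degree at most $k$, transported affinely from $K$ to $Q$ and set to zero outside $Q$. Let $\lambda_Q$ be the smallest eigenvalue of $\int_0^t\varphi_Q\varphi_Q^*(X_s)\,ds$. If $\lambda_Q>0$, let $\hat b_Q$ minimize $\gamma_t$ among $\mathbb R^d$-valued polynomials of degree at most $k$ on $Q$, and put
$$\nu_Q=\ell\sqrt{1+T(Q)}\,/\lambda_Q .$$

Given $y\in K$ and $0\le j\le J$, take $Q=Q_{2^{-j}}(y)$. Let $I_j(y)$ be the closed ball with centre $\hat b_Q(y)$ and radius $\nu_Q$, or $\mathbb R^d$ if $\lambda_Q=0$. Choose the smallest $j\in\{0,\dots,J+1\}$ for which
$$\overline{B_\ell}\cap\bigcap_{j\le i\le J}I_i(y)\ne\emptyset .$$
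The estimator $\hat b(y)$ is the point of this set closest to the origin. It depends only on the path, on $t$ and on $k$.

### 2.3. Local bandwidth and critical exponent

Let $\tau$ be the exit time from $B_{4R}$, and let $y_0=(2R,0,\dots,0)$. For Borel sets $E\subset K$ define
$$G^b_y(E)=\mathbb E_y\int_0^\tau1_E(X_s)\,ds,\qquad G(E)=G^0_{y_0}(E).$$
Thus $G$ is a Green measure of the equation with zero drift, and it depends only on $\sigma$. Given $\alpha>0$, let
$$h_\sigma(y)=\max\big\{r\in\{1,\tfrac12,\tfrac14,\dots\}:\ t\,r^{2\alpha}G(Q_r(y))\le1\big\}.\tag{2.1}$$
Since $G(K)\le C$, we have $h_\sigma^{2\alpha}\ge c/t$. Hence $h_\sigma$ takes at most $C\log t$ values. Each level set $\{h_\sigma=r\}$ is a union of dyadic cubes of side $r$.

Next put
$$\beta=\frac{\kappa-d+1}{d-1},\qquad \Pi(s)=(1-s)_+(1+\beta s)^{d-1},$$
and define $\varepsilon_*\in(0,1)$ by
$$\int_0^\infty(1-\Pi(s))\,s^{-1-\varepsilon_*}\,ds=0.\tag{2.2}$$
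This equation has exactly one solution. Indeed, $\Pi$ is log-concave on $[0,1)$, with $\Pi(0)=1$ and $\Pi'(0)=\kappa-d>0$. So $1-\Pi$ is negative on some interval $(0,s_0)$ and positive on $(s_0,\infty)$. It follows that $\int_0^\infty(1-\Pi(s))(s/s_0)^{-\varepsilon}\,ds/s$ decreases strictly from $+\infty$ to $-\infty$ as $\varepsilon$ runs over $(0,1)$.

Direct integration gives
$$\varepsilon_*=\frac2\kappa\quad(d=2),\qquad \varepsilon_*=\frac{\kappa+8-\sqrt{\kappa^2+16\kappa-32}}{2\kappa}\quad(d=3).$$

### 2.4. Main results

Fix $\alpha,L>0$ and $q\in[1,\infty]$. Let $\mathcal H$ be the set of drifts that satisfy Assumption 2.2 and $\|b\|_{C^\alpha(K)}\le L$. For integer $\alpha$, $C^\alpha$ means that the derivatives of order $\alpha-1$ are Lipschitz.

**Theorem 2.3.** *Let $\alpha\le k+1$ and $\eta>0$. There is $t_0$ such that, for all $t\ge t_0$ and every $\sigma$ satisfying Assumption 2.1,*
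$$t^{-\eta}\|h_\sigma^\alpha\|_{L^q}^2\le\inf_{\tilde b}\sup_{b\in\mathcal H}\mathbb E_x\|\tilde b-b\|_{L^q}^2\le\sup_{b\in\mathcal H}\mathbb E_x\|\hat b-b\|_{L^q}^2\le t^{\eta}\|h_\sigma^\alpha\|_{L^q}^2 .$$
*The infimum runs over all estimators, including those that use $\sigma$ and $\alpha$.*

The best guarantee that the assumptions alone can give is
$$\mathcal R_t=\inf_{\tilde b}\ \sup_\sigma\ \sup_{b\in\mathcal H}\mathbb E_x\|\tilde b-b\|_{L^q}^2 ,$$
where $\sigma$ ranges over Assumption 2.1. Put
$$\mathsf e(s)=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac{2\alpha+2s/q}{2\alpha+\kappa}\Big\},\qquad s_*=\frac{(\kappa-d)\,\varepsilon_*}{1-\varepsilon_*}.$$

**Theorem 2.4.** *As $t\to\infty$, the following hold.*

1. *We have $\mathcal R_t=t^{-2\alpha/(2\alpha+d)+o(1)}$ if and only if*
$$\frac{q\alpha}{2\alpha+d}\le\frac{\varepsilon_*}{1-\varepsilon_*}.\tag{2.3}$$
*If (2.3) fails, then $\mathcal R_t\ge t^{-2\alpha/(2\alpha+d)+c}$ for some $c>0$ and all large $t$.*
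2. *In all cases, $t^{-\mathsf e(2)-o(1)}\le\mathcal R_t\le t^{-\mathsf e(s_*)+o(1)}$.*
3. *If $d=2$, then $\mathcal R_t=t^{-\mathsf e(2)+o(1)}$. If $q=\infty$, then $\mathcal R_t=t^{-2\alpha/(2\alpha+\kappa)+o(1)}$ for every $d\ge2$.*

For example, take $d=q=2$. The regression rate holds exactly when $\kappa\le4+2/\alpha$. For larger $\kappa$ the rate is $t^{-(2\alpha+2)/(2\alpha+\kappa)}$.

The exponent $\mathsf e(2)$ comes from a noise that rotates around a subspace of codimension two. In higher dimension this need not be the worst case. For $d=3$, $q=2$ and $\alpha=3/2$, rotation destroys the regression rate only when $\kappa>7$, whereas the true threshold is $\kappa=6$.

The least favourable coefficients are smooth but depend on $t$. The theorem therefore concerns risk bounds whose constants, like the leading constants in [16], do not involve the regularity of $\sigma$.

We finally turn to the empirical loss. Let $\mathcal B$ be the set of drifts that satisfy Assumption 2.2 and $\|b\|_{B^\alpha_{2,\infty}(K)}\le L$. Put
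$$\mathcal R_t^{\rm emp}=\inf_{\tilde b}\ \sup_\sigma\ \sup_{b\in\mathcal B}\mathbb E_x\|\tilde b-b\|_t^2,\qquad\delta=\frac{\kappa}{\kappa-d+1}\in(1,d).$$

**Theorem 2.5.** *Suppose in addition that $\kappa\ge2(d-1)$. Then $\mathcal R_t^{\rm emp}=t^{-\mathsf f+o(1)}$, where*
$$\mathsf f=\begin{cases}\dfrac{2\alpha}{2\alpha+d}&\text{if }2\alpha\ge d-\delta,\\[3mm]\dfrac{2\alpha\delta}{2\alpha\delta+d(d-2\alpha)}&\text{if }2\alpha<d-\delta.\end{cases}$$
*The lower bound on $\mathcal R_t^{\rm emp}$ holds for every $\kappa>d$.*

## 3. Probabilistic tools and auxiliary results

### 3.1. Probabilistic tools

We use three standard facts. They require only Assumption 2.1 and $|b|\le b_0$ on $B_{4R}$.

First, if $\tau'$ is the exit time from a ball $B(z,r)\subset B_{4R}$, then
$$\mathbb E_y\tau'\le Cr^2,\qquad\text{and}\qquad\mathbb E_y\tau'\ge cr^2\ \text{ for }|y-z|\le r/2.\tag{3.1}$$
This follows from Itô's formula for $\exp(m(y_1-z_1)/r)$, with $m$ large, and for $|y-z|^2$.

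Second, let $V$ be the integral of $f(X_s)\ge0$ over $[0,t]$ or over $[0,\tau]$. The Markov property gives Kac's inequality
$$\mathbb E_yV^2\le2\,\mathbb E_yV\,\sup_z\mathbb E_zV.\tag{3.2}$$

Third, $v(y)=G^b_y(E)$ belongs to $W^{2,p}(B_{4R})$ for all finite $p$, vanishes on the boundary, and solves $\mathcal Lv=-1_E$. This follows from [13, Thm. 9.15] and the Itô–Krylov formula. The Krylov–Safonov Harnack inequality [13, Cor. 9.25] therefore applies to $v$ away from $E$. It states that a nonnegative $W^{2,d}$ solution of $\mathcal Lv=0$ in a connected open set satisfies $\sup v\le C\inf v$ on each compact subset. The constant depends only on these sets and on $d,\sigma_0,\sigma_1,b_0$, even for measurable coefficients.

We first show that a bounded drift does not change the exponents of the Green measure.

**Proposition 3.1.** *Let $\eta\in(0,1)$. For all Borel sets $E\subset K$ and all $|y|=2R$,*
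$$c\,G(E)^{1+\eta}\le G^b_y(E)\le C\,G(E)^{1-\eta}.$$

*Proof.* Since $\eta$ is arbitrary, it suffices to prove $G^b_y(E)\le C\,G^{b'}_{y'}(E)^{1-\eta}$ for any two drifts bounded by $b_0$ on $B_{4R}$ and any $|y|=|y'|=2R$. Let $\rho<R/6$ be a small radius, depending on $\eta$. After splitting $E$ into a bounded number of pieces, we may assume $E\subset B(z,\rho)$ with $z\in K$.

Let $\tau'$ be the exit time from $B(z,3\rho)$, and put
$$u^b(y)=\mathbb E_y\int_0^{\tau'}1_E(X_s)\,ds,\qquad v(y)=G^b_y(E).$$
Let $m^b$ and $M$ be the maxima of $u^b$ and $v$ on $\partial B(z,2\rho)$. Clearly $m^b\le M$.

For large $m$ we have $\mathcal L|y-z|^m\ge0$ on $B_{4R}$. So from $\partial B(z,3\rho)$ the process leaves $B_{4R}$ before reaching $\partial B(z,2\rho)$ with probability at least $c$. The strong Markov property gives $M\le m^b+(1-c)M$. Together with Harnack's inequality, this shows that
$$c\,m^b\le G^b_y(E)\le C\,m^b\qquad(|y|=2R).$$

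It remains to compare $m^b$ with $m^{b'}$. By (3.1) and Khasminskii's lemma, $\mathbb E_y\exp(c\tau'/\rho^2)\le2$ for both drifts, with $c$ independent of $\rho$. Let $Z$ be the Girsanov density at time $\tau'$ of the law with drift $b$ with respect to the law with drift $b'$. Its integrand is bounded by $2b_0/\sigma_0$. For small $\rho$ we therefore have $\mathbb E^{b'}_y(Z^{1/\eta}\tau')\le C$. Hölder's inequality yields
$$u^b(y)=\mathbb E_y^{b'}\int_0^{\tau'}Z\,1_E(X_s)\,ds\le\big(\mathbb E^{b'}_y(Z^{1/\eta}\tau')\big)^\eta\,u^{b'}(y)^{1-\eta}.$$
Hence $m^b\le C(m^{b'})^{1-\eta}$. □

Now suppose that Assumption 2.2 holds. Let $S_1$ be the hitting time of $\partial B_{2R}$. Let $S_n'$ be the first visit to $\partial B_{4R}$ after $S_n$, and $S_{n+1}$ the first visit to $\partial B_{2R}$ after $S'_n$. Put $N=\#\{n:S_n'\le t\}$.

**Proposition 3.2.** *Let $\eta\in(0,1)$, $t\ge t_0$, $u>0$, and let $E\subset K$ be a Borel set. Then*
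$$\sup_{y\in\mathbb R^d}\mathbb E_yT(E)\le C+Ct\,G(E)^{1-\eta},\qquad\mathbb E_xT(E)\ge ct\,G(E)^{1+\eta}-C,\tag{3.3}$$
$$\mathbb P_x\big(T(E)<cN\,G(E)^{1+\eta}-Cu\big)\le e^{-u},\qquad\mathbb E_x\frac1{1+N}\le\frac{C\log t}t.\tag{3.4}$$

*Proof.* For $F(y)=|y|^2-Ae^{-m|y|^2}$ we have
$$\mathcal LF=\big(1+Ame^{-m|y|^2}\big)(\operatorname{tr}a+2y\cdot b)-2Am^2e^{-m|y|^2}y^*ay .$$
This is at most $\sigma_1^2-2\gamma<0$ for $|y|\ge4R$. It is at most $-1$ for $2R\le|y|<4R$ if first $m$ and then $A$ are large. So the return times to $\partial B_{2R}$ have bounded means. With (3.1) we get $\mathbb E_xS_n'\le Cn$, and hence $\mathbb P_x(N<n)\le Cn/t$. The second bound in (3.4) now follows from
$$\mathbb E_x\frac1{1+N}=\sum_{n\ge1}\frac{\mathbb P_x(N<n)}{n(n+1)}.$$

Let $N'=\#\{n:S_n\le t\}$. The preceding tail bound gives $\mathbb E_xN'\ge ct$. Each interval $[S_n,S'_n]$ has conditional mean length at least $c$. The part after time $t$ of the interval in progress has mean length at most $C$. Thus $c\,\mathbb E_yN'\le t+C$ for every $y$.

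Let $D_n$ be the time spent in $E$ during $[S_n,S_n']$. Its conditional mean given $\mathcal F_{S_n}$ is $g_n=G^b_{X_{S_n}}(E)$. The sum $\sum_{n\le N'}D_n$ differs from $T(E)$ by an initial and a final piece, both of bounded mean. Proposition 3.1 gives (3.3).

By (3.2), $\mathbb E(D_n^2\mid\mathcal F_{S_n})\le Cg_n$. Hence $\mathbb E(e^{-\theta D_n}\mid\mathcal F_{S_n})\le e^{-\theta g_n/2}$ for a small constant $\theta>0$. Apply the maximal inequality to the supermartingale $\exp\big(\theta\sum_{i\le n}(g_i/2-D_i)\big)$. With Proposition 3.1, this gives the first bound in (3.4). □

The empirical norm is not uniformly equivalent to the $L^2$ norm in our setting. The following doubling property takes the place of that equivalence.

**Lemma 3.3.** *Fix $n\ge1$. If $Q'\subset Q\subset K$ are cubes of sides $r/n$ and $r$, then*
$$\mathbb E_x\exp\big(c\,T(Q)-C\,T(Q')\big)\le C .$$

*Proof.* Let $z$ be the centre of $Q'$. Put $\xi=(y-z)/r$, $\psi=(4d-|\xi|^2)_+$ and $w(y)=\theta r^2\psi^m$, with $m\ge3$. Then $w$ is $C^2$ and supported in $B_{4R}$, and
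$$\mathcal Lw=\theta m\psi^{m-2}\big[2(m-1)\xi^*a\xi-\psi\,(\operatorname{tr}a+2r\,b\cdot\xi)\big].$$
Outside $Q'$ we have $|\xi|\ge1/(2n)$. For large $m$, the bracket is therefore at least $1$ on $\{\psi>0\}\setminus Q'$. Also $|\sigma^*\nabla w|^2\le C\theta^2\psi^{m-2}$, and $\psi\ge3d$ on $Q$. For small $\theta$ we obtain
$$\mathcal Lw-\tfrac12|\sigma^*\nabla w|^2\ge c1_Q-C1_{Q'}.$$
Let $M$ be the martingale part of $w(X)$. The claim follows from $\mathbb E_x\exp(-M_t-\frac12\langle M\rangle_t)\le1$ and $0\le w\le C$. □

### 3.2. Auxiliary results

For a symmetric matrix $H$ with largest eigenvalue $\lambda(H)$, set
$$\mathcal P(H)=\sigma_0^{-2}\max_{A\in\mathcal A}\operatorname{tr}(AH)=\operatorname{tr}H+(\kappa-d)\,\lambda(H)_+ .$$
The next lemma is proved in the Appendix.

**Lemma 3.4.**

1. *Let $u\in C_c^2(B_{4R})$ satisfy $\mathcal P(I+D^2u)\ge0$. Then, for all $\Lambda>0$,*
$$|\{y\in B_{4R}:\lambda(I+D^2u(y))\ge\Lambda\}|\le C\Lambda^{-\varepsilon_*}.$$
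2. *Let $\varepsilon>\varepsilon_*$. There are $\Lambda>1$ and $u\in C_c^\infty((0,1)^d)$ such that $\mathcal P(I+D^2u)>0$ everywhere, and $I+D^2u=\Lambda I$ on an open set of measure greater than $\Lambda^{-\varepsilon}$.*

In the next two propositions the drift is zero.

**Proposition 3.5.** *Under Assumption 2.1, every cube $Q\subset K$ of side $r$ and every finite union of cubes $E\subset K$ satisfy*
$$G(Q)\ge c\,r^\kappa,\qquad G(E)\ge c\,|E|^{1/\varepsilon_*}.$$

*Proof.* Let $z$ be the centre of $Q$, and put $e=(y-z)/|y-z|$. Since $\kappa>2$,
$$\mathcal L|y-z|^{2-\kappa}=\tfrac12(\kappa-2)|y-z|^{-\kappa}(\kappa\,e^*ae-\operatorname{tr}a)\ge0 .$$
We have $|y_0-z|\le5R/2$ and $B(z,3R)\subset B_{4R}$. By optional stopping, the process reaches $\overline{B(z,r/4)}$ before $\tau$ with probability at least $cr^{\kappa-2}$. The first bound follows from (3.1) for the ball $B(z,r/2)$.

For the second bound, choose a smooth $f$ with $0\le f\le1_E$ and $|\{f=1\}|\ge|E|/2$. By the Evans–Krylov theory [13, Thm. 17.18], the Bellman problem
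$$\tfrac12\min_{A\in\mathcal A}\operatorname{tr}(AD^2w)=-f\ \text{ in }B_{4R},\qquad w=0\ \text{ on }\partial B_{4R},$$
has a solution $w\in C^2(B_{4R})\cap C(\overline{B_{4R}})$. It is nonnegative by the maximum principle. Since $\mathcal Lw\ge-f$, Itô's formula gives $w(y_0)\le G(E)$.

On $R<|y|<4R$ the equation is homogeneous. There we apply Harnack's inequality, followed by the interior $C^2$ estimate for concave equations [5, Thm. 6.6]. This gives
$$|w|+|\nabla w|+|D^2w|\le C\,G(E)\qquad(2R\le|y|\le3R).$$

Let $\chi$ be a smooth cutoff, equal to $1$ on $B_{2R}$ and supported in $B_{3R}$. Put $u=-\chi w/(C_1G(E))$ and $H=I+D^2u$. If $C_1$ is large, then $H\ge0$ outside $B_{2R}$. Inside $B_{2R}$,
$$\mathcal P(H)\ge\mathcal P(D^2u)=\frac{2f}{\sigma_0^2C_1G(E)}\ge0 .$$
Since $\mathcal P(H)\le\kappa\lambda(H)_+$, we get $\lambda(H)\ge c/G(E)$ on $\{f=1\}$. Part 1 of Lemma 3.4 yields $|E|\le C\,G(E)^{\varepsilon_*}$. □

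We now construct two repelling examples and an attracting one.

**Proposition 3.6.** *Each of the following properties holds for some smooth $\sigma$ satisfying Assumption 2.1. The constants do not depend on $r$ or $n$.*

1. *Given $r\le1$, we have $G([0,r)^2\times[0,1)^{d-2})\le Cr^{\kappa-d+2}$.*
2. *Given $\varepsilon>\varepsilon_*$ and $n\ge1$, some union $E_n\subset K$ of dyadic cubes of side $\rho^n$ satisfies $|E_n|\ge\Lambda^{-\varepsilon n}$ and $G(E_n)\le C\Lambda^{-n}$. Here $\Lambda>1$ and $\rho<1$ do not depend on $n$.*
3. *Given $n\ge1$ and $r\le1/(8\sqrt d\,n)$, divide $K$ into $n^d$ equal cubes with centres $z_i$. Every cube $Q$ centred at some $z_i$, of side $r$ or $r/2$, satisfies $c\,n^{\delta-d}r^\delta\le G(Q)\le C\,n^{\delta-d}r^\delta$.*

*Proof.* In each case we construct $a$ and take $\sigma=a^{1/2}$.

*Part 1.* Write $y'=(y_1,y_2)$ and $v=(-y_2,y_1,0,\dots,0)/|y'|$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put
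$$a=\sigma_0^2\big(I+(\kappa-d)\chi(|y'|/r)\,vv^*\big).$$
While $|X'|>r$, the process $|X'|/\sigma_0$ is a Bessel process of dimension $\kappa-d+2$. So, from $y_0$, the process $|X'|$ reaches $2r$ with probability $(r/R)^{\kappa-d}$. It then reaches $4r$ in mean time at most $Cr^2$, because $\mathcal L|y'|^2\ge2\sigma_0^2$. From $4r$ it returns to $2r$ with probability $2^{d-\kappa}<1$. Summing over the returns gives the claim.

*Part 2.* Take $u$ and $\Lambda$ from part 2 of Lemma 3.4. Inside the open set where $I+D^2u=\Lambda I$, choose a union $E_1$ of dyadic cubes of a common side $\rho$, with $|E_1|\ge\Lambda^{-\varepsilon}$.

Start from $U_0=|y|^2/2$ and $E_0=K$. For each cube $z+\rho^nK$ of $E_n$, add $\Lambda^n\rho^{2n}u((y-z)/\rho^n)$ to $U_n$, and replace the cube by $z+\rho^nE_1$. This defines $U_{n+1}$ and $E_{n+1}$. By induction, $|E_n|=|E_1|^n$, $D^2U_n=\Lambda^nI$ on $E_n$, and $\mathcal P(D^2U_n)>0$ everywhere.

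Near each point, some constant matrix $A\in\mathcal A$ satisfies $\operatorname{tr}(AD^2U_n)>0$. A partition of unity gives a smooth $\mathcal A$-valued $a$ with $\mathcal LU_n\ge0$. On $E_n$ we have $\mathcal LU_n\ge d\sigma_0^2\Lambda^n/2$. Since $U_n=|y|^2/2$ outside $K$, Itô's formula gives $d\sigma_0^2\Lambda^nG(E_n)/2\le8R^2$.

*Part 3.* We use a coated sphere construction. Let $\zeta$ be smooth, with values in $[(\kappa-d+1)^{-1},1]$. We require $\zeta=1$ on $[0,\sqrt d\,r]\cup[\frac1{2n},\infty)$ and $\zeta=(\kappa-d+1)^{-1}$ on $[2\sqrt d\,r,\frac1{4n}]$. In $B(z_i,\frac1{2n})$ write $y=z_i+se$ with $|e|=1$, and put
$$a=\sigma_0^2\big(\zeta(s)^{-1}ee^*+I-ee^*\big),\qquad p=\zeta(s)A(s),$$
$$A(s)=\exp\Big((d-1)\int_s^\infty(1-\zeta(u))\frac{du}u\Big).$$
Elsewhere put $a=\sigma_0^2I$ and $p=1$. Then $a\in\mathcal A$, and the matrix field $pa$ is divergence free, because $A'+(d-1)(1-\zeta)A/s=0$. Since
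$$(d-1)\big(1-(\kappa-d+1)^{-1}\big)=d-\delta,$$
the function $p$ is of order $(nr)^{\delta-d}$ on $Q$. Hence $\int_Qp$ is of order $n^{\delta-d}r^\delta$.

The function $v(y)=G^0_y(Q)$ solves $\operatorname{div}(pa\nabla v)=-2p1_Q$. So the flux of $\nabla v$ through $\partial B_s$, for $R<s<4R$, equals $-2\sigma_0^{-2}\int_Qp$. As $v$ vanishes on $\partial B_{4R}$, its mean on $\partial B_{2R}$ is a fixed positive multiple of $\int_Qp$. Harnack's inequality compares this mean with $v(y_0)$. □

We quote the solution of Pucci's conjecture.

**Theorem 3.7** ([2] for $d=2$; [6, 15] in general). *Let $B$ be a ball and $p>\max\{d/2,\ d(1-(d-1)/\kappa)\}$. There is $C=C(d,\kappa,p,B)$ such that*
$$\sup_B|u|\le C\,\|\operatorname{tr}(AD^2u)\|_{L^p(B)}$$
*for all $u\in C^2(B)\cap C(\overline B)$ vanishing on $\partial B$, and all measurable symmetric $A$ with $\operatorname{tr}A=1$ and $A\ge\kappa^{-1}I$.*

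If $\kappa\ge2(d-1)$, the maximum above equals $d/\delta$. Apply the theorem to $A=a/\operatorname{tr}a$ and to the Green potentials of smooth functions. By approximation, $G(E)\le C|E|^{1/p}$ for all Borel sets $E\subset K$ and all $p>d/\delta$. With (3.3), this gives
$$t^{-1}\mathbb E_xT(E)\le C|E|^\theta+C/t\qquad\text{for each }0<\theta<\delta/d.\tag{3.5}$$

Our last tool is a form of Assouad's lemma that also covers the random loss $\|\cdot\|_t^2$. Let $Q_1,\dots,Q_m\subset K$ be disjoint cubes of side $r$, and let $Q'_i$ be the concentric cubes of side $r/2$. Let $g_i$ be rescaled copies of a fixed smooth function, compactly supported in the interior of $Q_i$, with $1_{Q_i'}\le g_i\le1$. For $0<\Delta\le b_0$ and $\omega\in\{0,1\}^m$, put
$$b_\omega(y)=\Delta\sum_i\omega_ig_i(y)\,e_1-\gamma\frac y{|y|^2}1_{\{|y|\ge4R\}},$$
where $e_1$ is the first basis vector. These drifts satisfy Assumption 2.2.

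**Lemma 3.8.** *There is $\theta_0>0$ with the following property. If $\Delta^2\,\mathbb E^\omega_yT(Q_i)\le\theta_0$ for all $y,\omega,i$, then every estimator satisfies*
$$\max_\omega\mathbb E_x^\omega\|\tilde b-b_\omega\|^2_{L^q}\ge c\Delta^2(mr^d)^{2/q},$$
$$\max_\omega\mathbb E^\omega_x\|\tilde b-b_\omega\|_t^2\ge\frac{c\Delta^2}t\sum_i\min_\omega\mathbb E_x^\omega T(Q_i').$$

*Proof.* Let $\omega$ and $\omega'$ differ only at $i$, and put $V=\Delta^2\int_0^tg_i^2(X_s)\,ds$. Write $\mathbb E=\mathbb E_x^\omega$. The likelihood ratio of $\omega'$ to $\omega$ is $Z=\exp(M_t-\frac12\langle M\rangle_t)$, where $M$ is a martingale with $\langle M\rangle_t\le V/\sigma_0^2$.

We have $\mathbb EV\le\theta_0$, and $\mathbb EV^2\le2\theta_0\mathbb EV$ by (3.2). For $\theta_0\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\log Z|\le C\sqrt{\theta_0},\qquad\mathbb E(V|\log Z|)\le C\sqrt{\theta_0}\,\mathbb EV .$$
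Since $1\wedge Z\ge1-|\log Z|$, a small $\theta_0$ ensures that
$$\mathbb E(1\wedge Z)\ge\tfrac12,\qquad \mathbb E\big(V(1\wedge Z)\big)\ge\tfrac12\mathbb EV .$$

For nonnegative losses $l,l'$ we have $\mathbb E^\omega_xl+\mathbb E_x^{\omega'}l'\ge\mathbb E\big((l+l')(1\wedge Z)\big)$. The two losses in $L^1(Q_i)$ add up to at least $c\Delta r^d$. The two squared empirical losses on $Q_i$ add up to at least $V/(2t)\ge\Delta^2T(Q_i')/(2t)$.

Average over $\omega$ and sum over $i$. This proves the second bound. It also shows that the maximal risk in $L^1(\bigcup_iQ_i)$ is at least $c\Delta mr^d$. Hölder's and Jensen's inequalities then give the first bound. □

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.3

Write $h=h_\sigma$. Since $\eta$ is arbitrary, it suffices to prove both bounds with a fixed multiple of $\eta$ in its place.

*Upper bound.* Let $\Omega_t$ be the event that the following hold for every dyadic cube $Q$ of side at least $2^{-J}$:

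- (a) $\big|\int_0^t\varphi_Q(X_s)(\sigma(X_s)\,dW_s)^*\big|\le C\sqrt{\ell(1+T(Q))}$;
- (b) if $Q\ne K$ and $\hat Q$ is its dyadic parent, then $\lambda_Q\ge c\,T(\hat Q)-C\ell$;
- (c) $T(Q)\ge cN\,G(Q)^{1+\eta}-C\ell$.

Each entry in (a) is a martingale with bracket at most $\sigma_1^2T(Q)$. Apply the exponential inequality on each event $\{T(Q)\le n\}$, for integers $1\le n\le t+1$. This shows that, for a given $Q$, (a) fails with probability at most $Cte^{-\ell}$.

For (b), compactness gives an integer $n=n(d,k)$ with the following property. Every polynomial of degree at most $k$ with unit coefficient vector has modulus at least $c$ on one of the $n^d$ equal subcubes of $K$. Hence $\lambda_Q\ge c\min T(Q')$, the minimum being over the $n^d$ equal subcubes of $Q$. By Lemma 3.3, (b) fails with probability at most $Ce^{-\ell}$.

By (3.4), the same bound holds for (c). Altogether, for large $t$,
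$$\mathbb P_x(\Omega_t^c)\le Ct\,2^{dJ}e^{-\ell}\le t^{-2}.$$

We now work on $\Omega_t$. On a cube $Q$ of side $r$, the drift differs from a Taylor polynomial by at most $Cr^\alpha$. Moreover $\lambda_Q\le T(Q)$. If $\lambda_Q>0$, the normal equations and (a) give
$$\sup_Q|\hat b_Q-b|\le\frac C{\lambda_Q}\Big(r^\alpha T(Q)+\sqrt{\ell(1+T(Q))}\Big).$$
For large $t$, the right-hand side is at most $\nu_Q$ whenever
$$r^{2\alpha}T(Q)\le\ell.\tag{4.1}$$

Fix $y\in K$, and let $Q=Q_r(y)$ be the largest dyadic cube containing $y$ that satisfies (4.1). Then $r\ge2^{-J}$, because $2^{-2\alpha J}t\le1$ for large $t$. All smaller cubes containing $y$ also satisfy (4.1). So $b(y)$ belongs to $\overline{B_\ell}$ and to every $I_i(y)$ with $2^{-J}\le2^{-i}\le r$. By construction, $\hat b(y)$ belongs to these sets too. Therefore
$$|\hat b(y)-b(y)|\le2\min(\nu_Q,\ell).$$

Suppose first that $r$ is smaller than a suitable constant $r_0<1$. By maximality, $T(\hat Q)>\ell(2r)^{-2\alpha}$. Then (b) gives $\lambda_Q\ge cT(\hat Q)$, so that $\nu_Q\le C\ell\,T(\hat Q)^{-1/2}\le C\ell r^\alpha$. If instead $r\ge r_0$, then $\ell\le C\ell r^\alpha$. In both cases,
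$$|\hat b(y)-b(y)|\le C\ell\,r^\alpha.\tag{4.2}$$

It remains to compare $r$ with $h(y)$. By (4.1) and (c),
$$r^{2\alpha}(1+N)\,G(Q)^{1+\eta}\le C\ell .$$
If $r>h(y)$, then (2.1) gives
$$G(Q)\ge G(Q_{2h(y)}(y))>t^{-1}(2h(y))^{-2\alpha}\ge1/t .$$
Whether or not $r>h(y)$, we conclude that
$$r^{2\alpha}\le h(y)^{2\alpha}\Big(1+\frac{C\ell\,t^{1+\eta}}{1+N}\Big).$$
Insert this in (4.2), take the $L^q$ norm, and use (3.4). On $\Omega_t^c$ use $|\hat b-b|\le2\ell$. We obtain
$$\mathbb E_x\|\hat b-b\|_{L^q}^2\le C\ell^3t^\eta\log t\ \|h^\alpha\|^2_{L^q}+C\ell^2t^{-2}.$$
The last term is absorbed because $h^{2\alpha}\ge c/t$.

*Lower bound.* Since $h$ takes at most $C\log t$ values, some nonempty level set $E=\{h=r\}$ satisfies
$$r^\alpha|E|^{1/q}\ge\|h^\alpha\|_{L^q}/(C\log t).$$
Let $Q_1,\dots,Q_m$ be its dyadic cubes of side $r$. They satisfy $G(Q_i)\le t^{-1}r^{-2\alpha}$. By (3.3), $\mathbb E_yT(Q_i)\le Ct^\eta r^{-2\alpha}$ for every $y$ and every drift satisfying Assumption 2.2.

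Choose $\Delta=c\,t^{-\eta/2}r^\alpha$, with $c$ small. Then every $b_\omega$ belongs to $\mathcal H$, and Lemma 3.8 applies. It bounds the risk from below by $c\,t^{-\eta}r^{2\alpha}|E|^{2/q}$, as required. □

### 4.2. Proof of Theorem 2.4

Choose $k\ge\alpha-1$. The estimator $\hat b$ does not depend on $\sigma$, so Theorem 2.3 gives
$$\mathcal R_t=t^{o(1)}\sup_\sigma\|h_\sigma^\alpha\|^2_{L^q}.$$

*Upper bound.* Let $E=\{h_\sigma=r\}$ be nonempty. Each of its cubes satisfies $G(Q)\le t^{-1}r^{-2\alpha}$, and therefore $G(E)\le|E|/(tr^{2\alpha+d})$. The two bounds of Proposition 3.5 give
$$r\le Ct^{-1/(2\alpha+\kappa)},\qquad|E|\le\min\big\{1,\ C(tr^{2\alpha+d})^{-\varepsilon_*/(1-\varepsilon_*)}\big\}.$$
For $r\le t^{-1/(2\alpha+d)}$ we have $r^{2\alpha}|E|^{2/q}\le t^{-2\alpha/(2\alpha+d)}$. For larger $r$, our bound on $r^{2\alpha}|E|^{2/q}$ is a monotone function of $r$. It is thus largest at one end of the range. At the two ends it is of order
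$$t^{-2\alpha/(2\alpha+d)}\qquad\text{and}\qquad t^{-(2\alpha+2s_*/q)/(2\alpha+\kappa)} .$$
Summing over the $O(\log t)$ levels proves $\mathcal R_t\le t^{-\mathsf e(s_*)+o(1)}$. Under (2.3) we have $\mathsf e(s_*)=2\alpha/(2\alpha+d)$.

*Lower bounds.* For $\sigma=\sigma_0I$ we have $G(Q)\le C|Q|$. Hence $h_\sigma\ge ct^{-1/(2\alpha+d)}$, and $\mathcal R_t\ge t^{-2\alpha/(2\alpha+d)-o(1)}$.

Next use part 1 of Proposition 3.6. Take for $r$ the largest dyadic side length below $ct^{-1/(2\alpha+\kappa)}$, with $c$ small. The set $[0,r)^2\times[0,1)^{d-2}$ consists of $r^{2-d}$ cubes of side $r$. At least half of them satisfy $G(Q)\le Cr^\kappa$, and on these $h_\sigma\ge r$. Therefore $\|h_\sigma^\alpha\|_{L^q}^2\ge cr^{2\alpha+4/q}$.

This proves assertion 2 and the sufficiency of (2.3). Assertion 3 follows, because $s_*=2$ when $d=2$, and $\mathsf e$ is constant when $q=\infty$.

Finally, suppose that (2.3) fails. Choose $\varepsilon\in(\varepsilon_*,1)$ such that
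$$\vartheta:=\frac{(1-\varepsilon)\alpha}{2\alpha+d}-\frac\varepsilon q>0 .$$
Use part 2 of Proposition 3.6 with $n=\lfloor c_1\log t\rfloor$. Let $r$ be the largest dyadic side length below $c\,(\Lambda^{(1-\varepsilon)n}/t)^{1/(2\alpha+d)}$, with $c$ small. If $c_1>0$ is small enough, then $r\le\rho^n$, so $E_n$ is a union of dyadic cubes of side $r$.

At least half of these cubes satisfy $G(Q)\le Cr^d\Lambda^{-(1-\varepsilon)n}$, and on them $h_\sigma\ge r$. Consequently
$$\|h_\sigma^\alpha\|_{L^q}\ge c\,r^\alpha\Lambda^{-\varepsilon n/q}\ge c\,t^{-\alpha/(2\alpha+d)}\Lambda^{\vartheta n}.$$
The factor $\Lambda^{\vartheta n}$ grows like a positive power of $t$. This completes the proof of assertion 1. □

### 4.3. Proof of Theorem 2.5

*Upper bound.* Let $2\le s<\infty$ satisfy $\alpha>d(\frac12-\frac1s)$. A ball of $B^\alpha_{2,\infty}(K)$ then has metric entropy at most $C\rho^{-d/\alpha}$ at radius $\rho\le1$ in $L^s(K)$; see [4] or [9, Sect. 3.3]. Choose a $\rho$-net $\mathcal N$ of $\{b1_K:b\in\mathcal B\}$ in $L^s(K)$, made of elements of this set, with $\log\#\mathcal N\le C\rho^{-d/\alpha}$. Let $\hat g$ minimize $\gamma_t$ over $\mathcal N$.

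We bound its risk by the classical argument for finite models; compare [3]. Put $M(f)=\int_0^t(f1_K)(X_u)\cdot\sigma(X_u)\,dW_u$. The exponential supermartingale gives
$$\mathbb E_x\exp\Big(\frac{M(f)-t\|f\|_t^2/4}{2\sigma_1^2}\Big)\le1 .$$
By Jensen's inequality, the variable
$$Y=\max_{g\in\mathcal N}\big(M(g-b)-t\|g-b\|_t^2/4\big)$$
has mean at most $2\sigma_1^2\log\#\mathcal N$. For $g\in\mathcal N$, the inequality $\gamma_t(\hat g)\le\gamma_t(g)$ implies
$$\tfrac12\|\hat g-b\|_t^2\le\|g-b\|_t^2-\tfrac2tM(g-b)+\tfrac2tY .$$
Taking expectations,
$$\mathbb E_x\|\hat g-b\|_t^2\le2\,\mathbb E_x\|g-b\|_t^2+C\rho^{-d/\alpha}/t.\tag{4.3}$$

Take $g\in\mathcal N$ with $\|g-b\|_{L^s}\le\rho$, and $0<\theta<\delta/d$ with $s\theta\ne2$. Apply (3.5) to the level sets of $|g-b|\le2b_0$. With $\mu=\min(2,s\theta)$, this gives
$$\mathbb E_x\|g-b\|_t^2\le\frac Ct+C\int_0^{2b_0}u\min\{1,(\rho/u)^{s\theta}\}\,du\le\frac Ct+C\rho^\mu .$$
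Optimizing (4.3) in $\rho$ bounds the risk by $Ct^{-\mu\alpha/(\mu\alpha+d)}$.

If $2\alpha>d-\delta$, we can choose $s$ and $\theta$ so that $\mu=2$. Otherwise let $s\uparrow2d/(d-2\alpha)$ and $\theta\uparrow\delta/d$, so that $\mu\uparrow2\delta/(d-2\alpha)$. In both cases we obtain $\mathcal R_t^{\rm emp}\le t^{-\mathsf f+o(1)}$.

*Lower bound.* Fix a small $\eta>0$. Use part 3 of Proposition 3.6, let $Q_i$ be the $n^d$ cubes of side $r$ centred at the points $z_i$, and put $w=n^{\delta-d}r^\delta$. Suppose that $n$ and $r$ satisfy
$$tw\ge c\,t^{2\eta},\qquad n^dr^{d-2\alpha}\le C\,tw.\tag{4.4}$$
For large $t$ we have $w\ge1/t$. Then (3.3) gives, for every drift satisfying Assumption 2.2,
$$\sup_y\mathbb E_yT(Q_i)\le Ct^{1+\eta}w,\qquad\mathbb E_xT(Q_i')\ge ct^{1-\eta}w .$$
Choose $\Delta^2=c/(t^{1+\eta}w)$, with $c$ small enough for Lemma 3.8 to apply.

Let $j>\alpha$ be an integer. The $L^2$ modulus of smoothness of order $j$ of $b_\omega1_K$, at step $u$, is at most $C\Delta(n^dr^d)^{1/2}\min\{1,(u/r)^j\}$. By (4.4),
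$$\|b_\omega\|^2_{B^\alpha_{2,\infty}(K)}\le C\Delta^2n^dr^{d-2\alpha}\le Ct^{-\eta}.$$
So $b_\omega\in\mathcal B$ for large $t$, and Lemma 3.8 yields
$$\mathcal R_t^{\rm emp}\ge c\,n^d\,t^{-1-2\eta}.\tag{4.5}$$

First take $n$ of order $t^{1/(2\alpha+d)}$ and $r=1/(8\sqrt d\,n)$. Then (4.4) holds for small $\eta$, and (4.5) gives the lower bound $ct^{-2\alpha/(2\alpha+d)-2\eta}$.

If $2\alpha<d-\delta$, take instead $r=n^{-d/(d-2\alpha)}$. Then
$$nr\to0,\qquad n^dr^{d-2\alpha}=1,\qquad w=n^{-d-2\alpha\delta/(d-2\alpha)}.$$
Choose $n$ so that $tw$ is of order $t^{2\eta}$. Then (4.4) holds, and $n^d$ is of order $t^{(1-2\eta)(1-\mathsf f)}$. Now (4.5) gives $\mathcal R_t^{\rm emp}\ge ct^{-\mathsf f-4\eta}$. Since $\eta$ is arbitrary, the theorem follows. □

## A. Appendix

We prove Lemma 3.4. Part 1 uses the method of contact sets, as in [17, 18], and its starting inequality is a case of Šverák's [24]. Part 2 uses laminates, in the manner of Conti, Faraco and Maggi [7].

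*Proof of part 1.* Write $B=B_{4R}$, $H=I+D^2u$ and $\lambda=\lambda(H)$. Fix $\xi>1$ and $z\in B$. The function $y\mapsto\frac12(\xi-1)|y-z|^2-u(y)$ attains its minimum over $\mathbb R^d$. At a minimum point,
$$z=y-\nabla u(y)/(\xi-1),\qquad H(y)\le\xi I .$$
The first relation forces $y\in B$. The area formula therefore gives
$$\int_B1_{\{\lambda\le\xi\}}\det(I-H/\xi)\,dy\ge(1-1/\xi)_+^d\,|B| .$$
This inequality also holds trivially for $0<\xi\le1$.

Since $\mathcal P(H)\ge0$, we have $\lambda\ge0$, and the other $d-1$ eigenvalues have mean at least $-\beta\lambda$. By the arithmetic–geometric mean inequality, the integrand is at most $\Pi(\lambda/\xi)$. Thus
$$\int_B\big(1-\Pi(\lambda/\xi)\big)\,dy\le|B|\min(1,d/\xi).$$

Multiply by $\xi^{\varepsilon_*-1}$ and integrate over $0<\xi<\Lambda$. The right-hand side is bounded independently of $\Lambda$. On the left, a point with $\lambda=0$ contributes zero, and a point with $\lambda>0$ contributes
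$$\lambda^{\varepsilon_*}\int_{\lambda/\Lambda}^\infty(1-\Pi(s))\,s^{-1-\varepsilon_*}\,ds .$$
This is nonnegative by (2.2), because $1-\Pi$ is first negative and then positive. It equals $\Lambda^{\varepsilon_*}/\varepsilon_*$ when $\lambda\ge\Lambda$. Part 1 follows. □

*Proof of part 2.* The proof has three steps.

*Step 1: a birth and death chain.* Consider $d$ independent signs, all positive at time $0$. Each flips from $+$ to $-$ at rate $1/(1+\beta)$, and back at rate $\beta/(1+\beta)$. Kill the system when $d-1$ signs are negative. The number $j\le d-2$ of negative signs has generator
$$(\mathcal Gf)_j=\frac{d-j}{1+\beta}(f_{j+1}-f_j)+\frac{j\beta}{1+\beta}(f_{j-1}-f_j),$$
with boundary condition $f_{d-1}=0$. For $0\le j\le d-1$ put
$$\Pi_j(s)=(1-s)_+^{d-j}(1+\beta s)^j,\qquad f_j=\int_0^\infty(1-\Pi_j(s))\,s^{-1-\varepsilon_*}\,ds .$$
The numbers $f_j$ decrease strictly with $j$, and $f_{d-1}=0$ by (2.2). On $(0,1)$, the difference operator $\mathcal G$ sends $\Pi_j(s)$ to $-s\Pi_j'(s)$. An integration by parts gives
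$$(\mathcal Gf)_j=\int_0^1\Pi_j'(s)\,s^{-\varepsilon_*}\,ds=-\varepsilon_*f_j .$$
So $f$ is a positive eigenvector of the killed chain. By the Perron–Frobenius theorem, the probability of being alive with all signs positive at time $v$ is asymptotic to $ce^{-\varepsilon_*v}$. Fix $v>0$ for which this probability exceeds $e^{-\varepsilon v}$, and put $\Lambda=e^v$.

*Step 2: a martingale of diagonal matrices.* Let $n$ be large, $s=e^{v/n}$ and $\beta'=\beta/s^2$. Start from the matrix $I$. At stage $i$, all diagonal entries lie in $\{s^i,-\beta's^i\}$. To pass to stage $i+1$, replace the entries one at a time by random variables with the same conditional mean and with values in $\{s^{i+1},-\beta's^{i+1}\}$. Stop as soon as $d-1$ entries are negative, or else at stage $n$.

A positive entry changes sign with probability $(s-1)/(s(1+\beta'))$. A negative entry does so with $\beta'$ times this probability. Hence the transition matrix of the sign pattern over one stage is the identity, plus $v/n$ times the generator of the killed sign system, plus $O(n^{-2})$. For large $n$, the final matrix therefore equals $\Lambda I$ with probability greater than $\Lambda^{-\varepsilon}$.

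Each replacement splits a matrix between the two ends of a segment parallel to some $e_le_l^*$. Along this segment, one of the other entries is at least $s^i$, and all entries are at least $-\beta's^{i+1}$. So on the whole segment
$$\mathcal P\ge(\kappa-d+1)s^i-(d-1)\beta's^{i+1}=(d-1)\beta s^i(1-1/s)>0.\tag{A.1}$$

*Step 3: realization by a Hessian.* Start from $u=0$ on $(0,1)^d$. Suppose that $I+D^2u=H_0$ on an open set $O$, and that Step 2 splits $H_0$ as $pH_1+(1-p)H_2$ in the direction $e_le_l^*$.

Choose a smooth periodic function $\psi$ such that $H_0+\psi''e_le_l^*$ stays in the segment $[H_1,H_2]$. We require it to equal $H_1$ and $H_2$ on intervals that fill proportions of the period close to $p$ and $1-p$. Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, equal to $1$ on an open subset of nearly full measure. Add $m^{-2}\chi(y)\psi(my_l)$ to $u$.

On $O$, the new matrix $I+D^2u$ is within $O(1/m)$ of $[H_1,H_2]$. By (A.1), it satisfies $\mathcal P>0$ for large $m$. It equals $H_1$ and $H_2$ exactly on open sets whose measures are arbitrarily close to $p|O|$ and $(1-p)|O|$.

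Step 2 involves only finitely many splittings. Performing all of them with small enough errors yields the required function $u$. □
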